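\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{When Proxy Points Have the Optimal Worst-Case Rate for Analytic Kernels $f(x+y)$ on Planar Convex Sets, with Applications to Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proxy point methods compress an analytic kernel with a basis that is chosen before the kernel is known. We ask whether methods that may inspect the kernel converge faster when the kernel is translation invariant. Let $X,Y$ be compact convex subsets of the plane, neither a single point, and let $f$ be analytic and bounded by one on a bounded convex domain $\Omega\supset X+Y$. If $X$ is a Minkowski summand of $Y$, for instance a segment and a longer parallel segment, we show that the best uniform rank-$p$ approximation of $f(x+y)$ improves on $p$ well-placed proxy points by at most a polynomial factor in $p$, in the worst case over $f$. The common geometric rate is given by a conformal modulus. If $X$ is not a summand of $Y$, then for some $\Omega$ the two rates differ. As an application, we find the exact worst-case rate for the far-field blocks of the Toeplitz matrices with bounded univalent generating functions studied by Lepilov and Xia. Their rate $2^{-1/4}\approx0.841$ can be lowered to about $0.225$ at the top level of the hierarchy, and to rates tending to $e^{-\pi/2}$ at deep levels. No low-rank method has a better worst-case rate, even for real symmetric matrices.
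\end{abstract}

\noindent\textbf{Key words.} kernel matrix, proxy point method, lower bound, Toeplitz matrix, Bezoutian, Minkowski summand

\noindent\textbf{AMS subject classifications.} 65F55, 41A46, 30E10, 52A10

\section{Introduction}
\label{sec:intro}
Fast algorithms for kernel matrices depend on low-rank approximations of their off-diagonal blocks. The most accurate approximation of a given rank comes from the SVD, which is expensive and must be recomputed for each kernel. Proxy point methods \cite{lx,yxy} use instead a formula
\begin{equation}
\label{eq:proxy}
k(x,y)\approx\sum_{j=1}^pu_j(x)\,k(z_j,y),\qquad x\in X,\ y\in Y,
\end{equation}
in which the points $z_j$ and the functions $u_j$ can be chosen from the geometry alone. It is natural to ask how much accuracy this convenience costs.

Lepilov and Xia \cite{lx} study \eqref{eq:proxy} when $X$ lies in a disk of radius $r$ and $k(\cdot,y)$ is analytic on the concentric disk of radius $R$. They prove an error bound of order $(r/R)^{p/4}$. They apply it to $n\times n$ Toeplitz matrices generated by a univalent function on the disk with diameter $(0,n)$, obtain errors of order $2^{-p/4}$ for the far-field blocks, and build on this a sublinear-time hierarchically semiseparable (HSS) construction.

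Faster convergence is available from the conformal geometry of the full region of analyticity. The Kolmogorov widths of bounded analytic functions decay at a rate given by a conformal modulus \cite{fm,widom}, and Webb \cite{webb} has shown how to reach this rate for kernels by rational interpolation. The lower bounds for widths, however, concern only bases that are chosen before the kernel. They extend to all low-rank methods if the columns $k(\cdot,y)$ can be prescribed independently, but the columns of a Toeplitz block are shifts of a single function. For periodic kernels the Fourier series diagonalizes the problem, and bilinear approximation has long been studied in that setting; see, e.g., \cite{romanyuk}. No such diagonalization is available for an off-diagonal block. Bounds based on displacement structure \cite{bkw,bt} are upper bounds, and for the Cauchy kernel they give much faster decay than the widths do. We know of no earlier determination of the worst-case rate for the Toeplitz blocks of \cite{lx}.

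In this work we determine that rate, as a case of a general result. We write the kernel as $f(x+y)$; reflecting one of the two sets gives the Toeplitz form. Let $X,Y\subset\C$ be compact convex sets with more than one point, and let $\Omega\supset X+Y$ be bounded, open and convex. Let $E_p$ be the largest possible error of the best uniform rank-$p$ approximation of $f(x+y)$ on $X\times Y$, over all $f$ that are analytic and bounded by one on $\Omega$. Each column is analytic on $G=\{z:z+Y\subset\Omega\}$, and $G\setminus X$ is conformally equivalent to an annulus $\{\rho<|w|<1\}$. We prove in Theorem~\ref{thm:main} that
\begin{equation}
\label{eq:main}
c\,p^{-10}\rho^p\le E_p\le C\,p^C\rho^p
\end{equation}
whenever $X$ is a \emph{Minkowski summand} of $Y$, that is, $Y=X+Y'$ for a compact convex set $Y'$, possibly a point. The upper bound is attained by a formula \eqref{eq:proxy}. It is essentially known, and our contribution is the lower bound. The hypothesis covers $X=Y$, as well as two parallel segments or two disks with $X$ the smaller one. It cannot be weakened: by Theorem~\ref{thm:converse}, the rate equals $\rho$ for every $\Omega$ only if $X$ is a summand of $Y$. For the far-field blocks of \cite{lx}, Theorem~\ref{thm:toeplitz} gives $\rho$ in closed form at each depth of the HSS tree, and shows that real univalent functions attain it once $n$ exceeds a constant multiple of $p^2$.

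The hard kernels are sums of at most $p+2$ exponentials. We choose the exponents by a maximal-volume principle, in the spirit of Goreinov and Tyrtyshnikov \cite{gt}. We then write down a generalized inverse of the kernel, guided by the classical fact that inverses of Hankel matrices are Bezoutians \cite{hr}. This inverse is a measure carried by segments on which $x+y$ is constant. The summand condition is what keeps these segments inside $X\times Y$.

Section~\ref{sec:limits} proves \eqref{eq:main}, and Section~\ref{sec:converse} shows that the summand condition is necessary. Section~\ref{sec:toeplitz} treats Toeplitz matrices. Section~\ref{sec:ext} discusses the results and gives an example where the conclusion fails in several variables.

The following notation is used throughout.
\begin{itemize}
\item $\B(c,r)$ is the open disk with center $c$ and radius $r$, and $\D=\B(0,1)$. The supremum norm on a set $A$ is $\|\cdot\|_A$, and $h_A(\lambda)=\sup_{z\in A}\Re(\lambda z)$.
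\item $X,Y,\Omega$ are as above, $\Omega\ominus Y=\{z:z+Y\subset\Omega\}$, and $\rho(X,G)\in(0,1)$ is the inner radius of the annulus with outer radius one that is conformally equivalent to $G\setminus X$.
\item $e_p(f)$ is the infimum of $\|f(x+y)-\sum_{j=1}^pu_j(x)v_j(y)\|_{X\times Y}$ over continuous $u_j,v_j$. Thus $E_p=\sup\{e_p(f):f\text{ analytic},\ \|f\|_\Omega\le1\}$.
\item For a complex measure $\mu$, $\|\mu\|$ is its total variation. If $\mu$ is on $X$, then $\hat\mu(s)=\int e^{sx}d\mu(x)$.
\item $c$ and $C$ are positive constants that depend only on the sets involved and may change from line to line.
\end{itemize}

\section{Accuracy limits for translation-invariant kernels}
\label{sec:limits}
In this section $G=\Omega\ominus Y$ and $\rho=\rho(X,G)$. The set $G$ is bounded, open and convex, and it contains $X$. By the \emph{real case} we mean that $X,Y\subset\mathbb{R}$ and $\Omega$ is symmetric about $\mathbb{R}$.

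Let $\psi:G\to\D$ be a conformal map, and put $b(z,t)=(\psi(z)-\psi(t))/(1-\overline{\psi(t)}\psi(z))$. Let $\nu$ be the Green equilibrium measure of $X$ in $G$ \cite[Section~II.5]{st}. It is a probability measure on $\partial X$ without atoms. Its potential $W(z)=\int\log|b(z,t)|\,d\nu(t)$ vanishes on $\partial G$ and satisfies
\begin{equation}
\label{eq:potential}
\log\rho\le W(z)\le\log\rho+C\dist(z,X)^{1/2},\qquad z\in G,
\end{equation}
where the second inequality is Beurling's estimate for harmonic measure. If $X$ is a segment, the maximum principle shows that $W-\log\rho$ dominates on $G$ a positive multiple of the Green function of the exterior of $X$ with pole at infinity. Comparing normal derivatives, we see that $\nu$ dominates a multiple of the arcsine measure. In particular,
\begin{equation}
\label{eq:density}
d\nu\ge c\,dx\quad\text{in the real case.}
\end{equation}

\subsection{Accuracy of well-placed proxy points}
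We start with the upper bound. The rate $\rho$ and the use of Blaschke products are classical \cite{fm,widom}; see \cite{webb} for kernels. We include a proof to obtain a polynomial prefactor. It applies to any bounded convex open set $G\supset X$.

\begin{proposition}
\label{prop:upper}
For each $p\ge1$ there are $z_1,\dots,z_p\in X$ and $u_1,\dots,u_p\in C(X)$ such that every bounded analytic function $g$ on $G$ satisfies
\[
\Big\|g-\sum_{j=1}^pg(z_j)u_j\Big\|_X\le Cp^C\rho^p\|g\|_G .
\]
\end{proposition}
\begin{proof}
We may assume $p\ge2$. Cut the convex curve or segment $\partial X$ into $p$ arcs of $\nu$-measure $1/p$, and pick distinct points $z_j$, one from each arc. Let $B=\prod_jb(\cdot,z_j)$. Fix $x\in X$ and set $L(t)=\log\max(|b(x,t)|,p^{-2})$.

In the coordinate $w=b(\cdot,x)$, the number $L(t)$ is the mean of $\log|b(\cdot,t)|$ over the circle $|w|=p^{-2}$. This circle lies within $Cp^{-2}$ of $x$, so \eqref{eq:potential} gives $\int L\,d\nu\le\log\rho+C/p$. The derivative of $L$ along $\partial X$ is at most $C/(|t-x|+p^{-2})$ in modulus. By convexity, $\partial X$ has length at most $2\pi r$ inside any disk of radius $r$. Hence the total variation of $L$ along $\partial X$ is at most $C\log p$. Comparing $L(z_j)$ with the mean of $L$ on the $j$th arc, we get
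\[
\log|B(x)|\le\sum_jL(z_j)\le p\int L\,d\nu+C\log p\le p\log\rho+C\log p .
\]

Now identify $G$ with $\D$ through $\psi$. By the residue theorem,
\[
\frac1{2\pi i}\int_{|\zeta|=1}\frac{B(x)}{B(\zeta)}\,\frac{(1-|x|^2)\,g(\zeta)}{(\zeta-x)(1-\bar x\zeta)}\,d\zeta=g(x)-\sum_{j=1}^pg(z_j)u_j(x),
\]
with continuous functions $u_j$ that do not depend on $g$. The left side is $B(x)$ times the Poisson integral of $g/B$, so its modulus is at most $|B(x)|\,\|g\|_G$.
\end{proof}

Taking $g=f(\cdot+y)$ gives a formula \eqref{eq:proxy} and the upper bound in \eqref{eq:main}, with no condition relating $X$ and $Y$.

\subsection{Selecting the exponents}
After translating $X$ and $\Omega$, we assume that $0\in X$. Let $D$ be the diameter of $X$ and let $d=\dist(X,\partial G)$. Define
\[
\varphi=h_\Omega-h_Y,\qquad g_\lambda(x)=e^{\lambda x-\varphi(\lambda)},\qquad\Lambda=\{\lambda\in\C:|\Im\lambda|\ge1\}.
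\]
Up to a unimodular factor, $g_\lambda$ is the largest column of the normalized kernel $e^{\lambda(x+y)-h_\Omega(\lambda)}$. The function $\varphi$ is Lipschitz and positively homogeneous. Since $X+Y+d\D\subset\Omega$,
\begin{equation}
\label{eq:decay}
\|g_\lambda\|_X\le e^{-d|\lambda|}.
\end{equation}
In this subsection, distances between functions are measured in $L^2(\nu)$.

We use the following theorem of Fisher and Micchelli \cite{fm}. For a finite positive measure with compact support in $\D$, the Kolmogorov $m$-width in $L^2$ of the unit ball of $H^\infty(\D)$ equals the infimum of the $L^2$ norms of the Blaschke products of degree at most $m$. We transfer it to $G$ by $\psi$. By Jensen's inequality and \eqref{eq:potential}, such a product $B$ has $\|B\|_{L^2(\nu)}\ge\exp\int\log|B|\,d\nu\ge\rho^m$. Therefore every subspace $U\subset L^2(\nu)$ of dimension at most $m$ satisfies
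\begin{equation}
\label{eq:width}
\sup\{\dist(g,U):g\text{ analytic},\ \|g\|_G\le1\}\ge\rho^m .
\end{equation}
The functions $g_\lambda$ alone are almost as hard to approximate.

\begin{lemma}
\label{lem:width}
If $m\ge1$ and $\dim U\le m$, then $\sup_{\lambda\in\Lambda}\dist(g_\lambda,U)\ge c\rho^m/m$.
\end{lemma}
\begin{proof}
Let $s=\sup_{\lambda\in\C}\dist(g_\lambda,U)$. If $\zeta\in\partial G$, then $\zeta+Y$ lies in $\overline\Omega$ and meets $\partial\Omega$. A supporting line at a point of contact gives $\lambda$ with $|\lambda|=1$ and $\Re(\lambda\zeta)=\varphi(\lambda)$. Thus, for $x\in X$,
\[
\frac1{\zeta-x}=\lambda\int_0^\infty e^{-t\lambda(\zeta-x)}dt=\lambda\int_0^\infty e^{-it\Im(\lambda\zeta)}g_{t\lambda}(x)\,dt .
\]
By \eqref{eq:decay}, this function is within $sT+e^{-dT}/d$ of $U$, for any $T>0$. Cauchy's formula on $\partial G$ and \eqref{eq:width} give $\rho^m\le C(sT+e^{-dT})$. Taking $T$ to be a large constant multiple of $m$ yields $s\ge c\rho^m/m$.

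It remains to restrict $\lambda$ to $\Lambda$. Let $|\Im\lambda_0|<1$, and let $Q$ be the orthogonal projection onto $U^\perp$. The entire $L^2(\nu)$-valued function $\lambda\mapsto e^{-\varphi(\lambda_0)-(\lambda-\lambda_0)^2}Qe^{\lambda x}$ has norm
\[
e^{\varphi(\lambda)-\varphi(\lambda_0)-\Re((\lambda-\lambda_0)^2)}\dist(g_\lambda,U).
\]
In the strip $|\Im\lambda|\le1$ this is at most $C\dist(g_\lambda,U)$, because $\varphi$ is Lipschitz, and it tends to zero at infinity. The maximum principle gives $\dist(g_{\lambda_0},U)\le C\sup_{\lambda\in\Lambda}\dist(g_\lambda,U)$.
\end{proof}

The next lemma produces the exponents. They are common zeros of several Laplace transforms, and at each of them one of the transforms has a large derivative.

\begin{lemma}
\label{lem:nodes}
For each $p\ge1$ there are $k\in\{p+1,p+2\}$, distinct numbers $\lambda_1,\dots,\lambda_k$ of modulus at most $Cp$, and measures $\alpha_1,\dots,\alpha_k$ on $X$ such that, for all $i$ and $j$,
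\[
\|\alpha_j\|\le1,\qquad\hat\alpha_j(\lambda_i)=0,\qquad|\hat\alpha_j'(\lambda_j)|\ge\eta\,e^{\varphi(\lambda_j)},\quad\text{where }\eta=c\,p^{-7}\rho^p .
\]
In the real case, the measures are real and the set of $\lambda_j$ is closed under conjugation.
\end{lemma}
\begin{proof}
By a \emph{group} we mean a pair $\{\lambda,\bar\lambda\}\subset\Lambda$ in the real case, and a single point of $\Lambda$ otherwise. For a finite union $Z$ of groups, let $U_Z$ be the span of $1$, $x$ and the $g_\lambda$ with $\lambda\in Z$. Project these $g_\lambda$ onto $\{1,x\}^\perp$, and let $V(Z)$ be the volume they span, that is, the square root of their Gram determinant. We set $V(\emptyset)=1$. In the real case $\overline{g_\lambda}=g_{\bar\lambda}$, so $U_Z$ is closed under conjugation.

Let $\varepsilon=c_0p^{-3}\rho^p$, where $c_0\in(0,1)$ is a small constant. By continuity and \eqref{eq:decay}, the family $\{g_\lambda\}$ lies in the unit ball and is covered by finitely many sets of diameter $\varepsilon$, say $M$ of them. In any list of its members, all but at most $M$ are within $\varepsilon$ of an earlier one. Hence $V(Z)\varepsilon^{-|Z|}\le\varepsilon^{-M}$ for all $Z$. Fix $Z$ for which $V(Z)\varepsilon^{-|Z|}$ is at least half of its supremum.

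\emph{The set $Z$ has more than $p$ points.} Let $\lambda\in\Lambda\setminus Z$. Outside the real case, adding $\lambda$ to $Z$ multiplies $V$ by $\dist(g_\lambda,U_Z)$, so this distance is at most $2\varepsilon$. In the real case, adding $\{\lambda,\bar\lambda\}$ shows that the projections of $g_\lambda$ and $g_{\bar\lambda}$ onto $U_Z^\perp$ span a volume of at most $2\varepsilon^2$. So there are $a_1,a_2$ with $|a_1|^2+|a_2|^2=1$ and
\[
\dist(a_1g_\lambda+a_2g_{\bar\lambda},U_Z)\le\sqrt2\,\varepsilon .
\]
Conjugating if necessary, we assume $|a_1|^2\ge1/2$. The operator $Jg(x)=\int_0^xg(t)\,dt$ is bounded on $L^2(\nu)$ by \eqref{eq:density}. The operator $I-\bar\lambda J$ has norm at most $C|\lambda|$ and maps $U_Z$ into $U'=U_Z+\C x^2$. Modulo constants, it annihilates $g_{\bar\lambda}$ and multiplies $g_\lambda$ by $1-\bar\lambda/\lambda$, which has modulus at least $2/|\lambda|$.

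In both cases, then, $\dist(g_\lambda,U')\le C|\lambda|^2\varepsilon$ for all $\lambda\in\Lambda$. Using \eqref{eq:decay} when $d|\lambda|>\log(1/\varepsilon)$, we obtain
\[
\sup_{\lambda\in\Lambda}\dist(g_\lambda,U')\le C\varepsilon\log^2(e/\varepsilon)\le Cc_0\log^2(e/c_0)\,\rho^p/p .
\]
If $|Z|\le p$, then $\dim U'\le p+3$, and this contradicts Lemma~\ref{lem:width} for small $c_0$.

\emph{Construction of the measures.} Let $\lambda\in Z$ belong to the group $\Gamma$, and put $U=U_{Z\setminus\Gamma}$. Removing $\Gamma$ from $Z$ shows that the projections onto $U^\perp$ of the $g_\gamma$, $\gamma\in\Gamma$, span a volume of at least $\varepsilon^{|\Gamma|}/2$. When there are two projections, they have equal norms. Thus $\dist(g_\lambda,U)\ge\varepsilon/2$, and \eqref{eq:decay} gives $|\lambda|\le Cp$.

By duality there is a measure $\mu$ on $X$ that annihilates $U$ and satisfies $\|\mu\|\le1$ and $|\int g_\lambda\,d\mu|\ge\varepsilon/2$. In the real case we replace $\mu$ by its real or imaginary part, losing at most a factor of two. Then $\hat\mu$ vanishes on $Z\setminus\Gamma$, $\hat\mu(0)=\hat\mu'(0)=0$, and $|\hat\mu(\lambda)|\ge\varepsilon e^{\varphi(\lambda)}/4$. Since $X$ is convex and contains $0$, the identity
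\[
\frac{\hat\mu(s)}s=\int_X\int_{[0,x]}e^{st}\,dt\,d\mu(x)
\]
shows that $\hat\mu(s)/s$ is the transform of a measure on $X$ of norm at most $D$. Repeating this step gives the same for $\hat\mu(s)/s^2$, with norm at most $D^2$. Hence
\[
\hat\alpha(s)=\hat\mu(s)\prod_{\gamma\in\Gamma}(1-\gamma/s)
\]
defines a measure $\alpha$ on $X$ with $\|\alpha\|\le(1+D|\lambda|)^2\le Cp^2$, which is real in the real case. Its transform vanishes on all of $Z$, and $|\hat\alpha'(\lambda)|\ge|\hat\mu(\lambda)|/|\lambda|^2\ge c\,p^{-2}\varepsilon e^{\varphi(\lambda)}$. We normalize these measures and keep groups containing $p+1$ or $p+2$ points in total.
\end{proof}

\subsection{The lower bound}
So far, we have only shown that many different kernels are hard to approximate with one basis. We now combine them into a single kernel. This is the only step that uses the summand condition.

\begin{theorem}
\label{thm:main}
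Let $X,Y\subset\C$ be compact convex sets with more than one point, with $X$ a Minkowski summand of $Y$. Let $\Omega\supset X+Y$ be bounded, open and convex, and let $\rho=\rho(X,\Omega\ominus Y)$. Then, for every $p\ge1$,
\[
c\,p^{-10}\rho^p\le E_p\le Cp^C\rho^p .
\]
The upper bound is attained by a proxy point formula that does not depend on $f$. The lower bound is attained by a sum $f_p$ of at most $p+2$ exponentials with $\|f_p\|_\Omega\le1$ and $\|f_p'\|_\Omega\le Cp$. In the real case, $f_p$ is real on $\mathbb{R}$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Take $k$, $\lambda_j$, $\alpha_j$ and $\eta$ from Lemma~\ref{lem:nodes}. Write $Y=X+Y'$, and choose $x_j\in X$ and $y_j\in Y'$ with $\Re(\lambda_j(x_j+y_j))=h_Y(\lambda_j)$. Define a measure $\beta_j$ by
\[
\int\Phi\,d\beta_j=\int_X\int_{[x_j,x]}\Phi(t,\;x+x_j-t+y_j)\,dt\,d\alpha_j(x),
\]
where the inner integral is a complex line integral. Both $t$ and $x+x_j-t$ lie on $[x_j,x]\subset X$. So $\beta_j$ is carried by $X\times Y$, and $\|\beta_j\|\le D$. Evaluating the inner integral for an exponential gives a Bezoutian:
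\[
\int e^{\sigma t+\tau y}\,d\beta_j(t,y)=e^{\tau y_j}\,\frac{\hat\alpha_j(\sigma)e^{\tau x_j}-\hat\alpha_j(\tau)e^{\sigma x_j}}{\sigma-\tau}.
\]
This vanishes at $(\sigma,\tau)=(\lambda_i,\lambda_l)$ when $i\ne l$. At $\sigma=\tau=\lambda_i$ it equals
\[
m_{ij}=\hat\alpha_j'(\lambda_i)\,e^{\lambda_i(x_j+y_j)},
\]
and our choice of $x_i,y_i$ gives $|m_{ii}|\ge\eta\,e^{h_\Omega(\lambda_i)}$.

Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[-1,1]$, and put $q_i=\sum_j\theta_jm_{ij}$. Conditioning on all variables except $\theta_i$, we see that $|q_i|<|m_{ii}|/(2k)$ has probability at most $1/(2k)$. Fix $\theta$ for which none of these $k$ events occurs, and let $\beta=\sum_j\theta_j\beta_j$. Then
\begin{equation}
\label{eq:diag}
\|\beta\|\le kD,\qquad\int e^{\lambda_it+\lambda_ly}\,d\beta(t,y)=q_i\delta_{il},\qquad|q_i|\ge\frac{\eta}{2k}\,e^{h_\Omega(\lambda_i)} .
\end{equation}
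Define
\[
f_p(z)=\kappa\sum_{i=1}^k\frac{e^{\lambda_iz}}{q_i},\qquad\kappa=\frac{\eta}{2k^2}.
\]
Each term is at most $1/k$ in modulus on $\Omega$. Thus $\|f_p\|_\Omega\le1$ and $\|f_p'\|_\Omega\le\max_i|\lambda_i|\le Cp$. In the real case, conjugate exponents have conjugate $q_i$, so $f_p$ is real on $\mathbb{R}$.

For a continuous kernel $K$ on $X\times Y$, define an operator on $C(X)$ by
\[
(R_Ku)(x)=\int K(x,y)\,u(t)\,d\beta(t,y).
\]
Its norm is at most $kD\|K\|_{X\times Y}$, and its rank is at most that of $K$. For $K_0(x,y)=f_p(x+y)$, \eqref{eq:diag} shows that $R_{K_0}u=\kappa u$ for every $u$ in the $k$-dimensional span of the functions $e^{\lambda_ix}$. If $K$ has rank at most $p<k$, then $R_Ku=0$ for some $u$ in this span with $\|u\|_X=1$. Hence
\[
\kappa=\|R_{K_0-K}\,u\|_X\le kD\,\|K_0-K\|_{X\times Y}.
\]
We conclude that $e_p(f_p)\ge\eta/(2k^3D)\ge c\,p^{-10}\rho^p$.
\end{proof}

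The univalence assumption of \cite{lx} does not change the rate. Neither does fixing $f$ as $p$ grows, provided that the rate is measured by a limit superior.

\begin{corollary}
\label{cor:univalent}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For each $p\ge1$ there is a univalent $f$ on $\Omega$ with $\|f\|_\Omega\le1$ and $e_p(f)\ge c\,p^{-11}\rho^p$.
\item[(ii)] There is a univalent $f$ on $\Omega$ with $\|f\|_\Omega\le1$ and $\limsup_pe_p(f)^{1/p}=\rho$. One $f$ can serve countably many pairs $(X,Y)$ that satisfy the hypotheses with the same $\Omega$.
\end{enumerate}
In the real case, these functions are real on $\Omega\cap\mathbb{R}$.
\end{corollary}
\begin{proof}
If $|f'-1|<1$ on the convex set $\Omega$, then integration along segments shows that $f$ is univalent. The functions below are bounded by a constant, by which we divide at the end.

For (i), take $f(z)=z+f_{p+2}(z)/(Cp)$ with $C$ large. The kernel $x+y$ has rank two, so $e_p(f)\ge e_{p+2}(f_{p+2})/(Cp)$.

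For (ii), list the pairs so that each occurs infinitely often. Let $f(z)=z+\sum_{i\ge1}p_i^{-2}f_{p_i}(z)$, where $f_{p_i}$ is built for the $i$th pair. Let $\varepsilon_i=c\,p_i^{-12}\rho^{p_i}$, with the $c$ and $\rho$ of that pair. The terms before the $i$th give a kernel of rank at most $r_i=2+\sum_{l<i}(p_l+2)$. Choose the $p_i$ successively so large that
\[
p_i^{-2}\|f_{p_i}'\|_\Omega\le2^{-i-1},\qquad p_i\ge2^ir_i,\qquad p_i^{-2}\le2^{-i}\varepsilon_l\quad(l<i).
\]
Then $|f'-1|\le1/2$, and the terms after the $i$th sum to at most $\varepsilon_i/2$ in modulus. So $e_{p_i-r_i}(f)\ge\varepsilon_i/2$ for the $i$th pair. Since $r_i/p_i\to0$, the limit superior is at least $\rho$. Proposition~\ref{prop:upper} gives equality.
\end{proof}

\section{Necessity of the summand condition}
\label{sec:converse}
We now let $X,Y$ be arbitrary compact convex sets with more than one point, and write $\rho_*=\limsup_pE_p^{1/p}$. Applying Proposition~\ref{prop:upper} in either variable gives
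\begin{equation}
\label{eq:onesided}
\rho_*\le\min\{\rho(X,\Omega\ominus Y),\ \rho(Y,\Omega\ominus X)\}.
\end{equation}
To compare these numbers, we let $\Omega$ shrink to $X+Y$. It is convenient to use the capacity $\capa(X,G)=2\pi/\log(1/\rho(X,G))$, which increases with $\rho$. It is the least value of $\int_G|\nabla u|^2$ over functions $u$ equal to $0$ on $X$ and to $1$ on $\partial G$.

The length measure $S_X$ assigns to a subset $A$ of the unit circle the length of the part of $\partial X$ with outer normal $\bar\lambda$, $\lambda\in A$. Both sides of a segment are counted. We need the following standard facts about planar convex sets \cite[Chapters~4 and~8]{schneider}. The measure $S_X$ depends weakly continuously on $X$ in the Hausdorff metric, is additive under Minkowski addition, and determines $X$ up to translation. The measures that occur are exactly the finite positive ones with $\int\lambda\,dS_X(\lambda)=0$. Consequently, $X$ is a summand of $Y$ if and only if $S_X\le S_Y$.

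For $\delta>0$ and a continuous function $\chi$ from the unit circle to $(0,1]$, define
\[
X_{\delta,\chi}=\{z:\Re(\lambda z)<h_X(\lambda)+\delta/\chi(\lambda)\text{ for all }|\lambda|=1\}.
\]
This is a bounded convex neighborhood of $X$, and $(X+Y)_{\delta,\chi}\ominus Y=X_{\delta,\chi}$. Its capacity can be estimated by the classical method of prescribed flow lines and level lines \cite{ps}.

\begin{lemma}
\label{lem:thin}
As $\delta\to0$, $\ \delta\capa(X,X_{\delta,\chi})\to\int\chi\,dS_X$.
\end{lemma}
\begin{proof}
Let $u$ be the harmonic minimizer, extended by $1$ outside $X_{\delta,\chi}$. The ray that leaves $\partial X$ in the normal direction $\bar\lambda$ exits $X_{\delta,\chi}$ within distance $\delta/\chi(\lambda)$. By the Cauchy--Schwarz inequality, the integral of $|\nabla u|^2$ along it is at least $\chi(\lambda)/\delta$. The nearest-point projection onto $X$ does not increase lengths, so the area element is at least arc length on $\partial X$ times length along these rays. Hence $\delta\capa(X,X_{\delta,\chi})\ge\int\chi\,dS_X$.

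For the upper estimate, use the convex trial function
\[
v(z)=\delta^{-1}\max_{|\lambda|=1}\chi(\lambda)\big(\Re(\lambda z)-h_X(\lambda)\big)_+ .
\]
It vanishes on $X$, and $\{v<t\}=X_{t\delta,\chi}$ for $t>0$. At a point of differentiability outside $X$, we have $\nabla v=\chi(\lambda)\bar\lambda/\delta$ for the maximizing $\lambda$, so $\bar\lambda$ is the outer normal of the level curve. The coarea formula gives
\[
\delta\int_{\{v<1\}}|\nabla v|^2=\int_0^1\int\chi\,dS_{\overline{X_{t\delta,\chi}}}\,dt .
\]
The sets $\overline{X_{t\delta,\chi}}$ tend to $X$ uniformly in $t$, and weak continuity finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:converse}
Let $X,Y\subset\C$ be compact convex sets with more than one point.
\begin{enumerate}
\item[(i)] We have $\rho_*=\rho(X,\Omega\ominus Y)$ for every bounded convex open $\Omega\supset X+Y$ if and only if $X$ is a Minkowski summand of $Y$.
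\item[(ii)] Equality holds in \eqref{eq:onesided} for every such $\Omega$ if and only if one of $X,Y$ is a Minkowski summand of the other.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, sufficiency follows from Theorem~\ref{thm:main} and \eqref{eq:onesided}.

If $X$ is not a summand of $Y$, then $S_X\not\le S_Y$, so $\int\chi\,dS_X>\int\chi\,dS_Y$ for some continuous $\chi$ with values in $(0,1]$. Take $\Omega=(X+Y)_{\delta,\chi}$. For small $\delta$, Lemma~\ref{lem:thin} gives $\rho(Y,\Omega\ominus X)<\rho(X,\Omega\ominus Y)$. With \eqref{eq:onesided}, this proves (i).

Suppose that neither set is a summand of the other, and let $P=\min(\|S_X\|,\|S_Y\|)$. Neither measure dominates the other, so the Hahn decomposition of $S_X-S_Y$ gives a Borel set $A$ with $S_X(A)+S_Y(A^c)<P$. Approximate the indicator of $A$ in $L^1(S_X+S_Y)$ by a continuous function $w$ with values in $(0,1)$. Put $\chi_1=\min(1,2w)$ and $\chi_2=\min(1,2-2w)$. For a close enough approximation, there is $s\in(0,1)$ such that
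\[
\max(\chi_1,\chi_2)=1,\qquad\int\chi_1\,dS_X+\int\chi_2\,dS_Y<sP .
\]

Let $\Omega=X+Y+\delta\D$ and $\Omega_i=(X+Y)_{\delta,\chi_i}$, so that $\Omega=\Omega_1\cap\Omega_2$. Each point of $\partial\Omega$ lies outside $\Omega_1$ or outside $\Omega_2$. Given $\|f\|_\Omega\le1$, split its Cauchy integral over $\partial\Omega$ accordingly. This gives $f=f^{(1)}+f^{(2)}$, where $f^{(i)}$ is analytic on $\Omega_i$ and is bounded on $(X+Y)_{s\delta,\chi_i}$ independently of $f$. Let
\[
\gamma_1=\capa(X,X_{s\delta,\chi_1}),\qquad\gamma_2=\capa(Y,Y_{s\delta,\chi_2}).
\]
Apply Proposition~\ref{prop:upper} to $f^{(1)}(x+y)$ in $x$ and to $f^{(2)}(x+y)$ in $y$, with $\lfloor p\gamma_i/(\gamma_1+\gamma_2)\rfloor$ points for $f^{(i)}$. This yields $\rho_*\le\exp(-2\pi/(\gamma_1+\gamma_2))$. By Lemma~\ref{lem:thin}, $\delta(\gamma_1+\gamma_2)$ tends to a limit smaller than $P$ as $\delta\to0$. The same lemma with $\chi=1$ shows that $\delta\capa(X,\Omega\ominus Y)$ and $\delta\capa(Y,\Omega\ominus X)$ have limits at least $P$. So \eqref{eq:onesided} is strict for small $\delta$.
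\end{proof}

\section{Far-field blocks of Toeplitz matrices}
\label{sec:toeplitz}
We return to the matrices of \cite{lx}. Let $n$ be a power of two, let $F$ be analytic on $\Omega=\B(1/2,1/2)$, and let $T$ be an $n\times n$ matrix with $T_{ij}=F(|i-j|/n)$ for $i\ne j$. The generating function in \cite{lx} is $F(z/n)$, on $\B(n/2,n/2)$.

At depth $\ell\ge1$ of the HSS tree, the indices are divided into $2^\ell$ consecutive intervals of length $n/2^\ell\ge4$. The \emph{far-field block} of an interval has its rows in the middle half of the interval and its columns outside the interval. These are the blocks for which \cite[Section~3.3]{lx} gives the rate $2^{-1/4}$. Define
\begin{equation}
\label{eq:rate}
t_\ell=\frac1{\sqrt{2^{\ell+1}-1}},\qquad\vartheta_\ell=\frac\pi2\,\frac{\arctan(t_\ell/2)}{\arctan t_\ell},\qquad\rho_\ell=\exp\left(-\frac\pi2\,\frac{\mathbf{K}(\cos\vartheta_\ell)}{\mathbf{K}(\sin\vartheta_\ell)}\right),
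\end{equation}
where $\mathbf{K}$ is the complete elliptic integral of the first kind, as a function of the modulus. We have $\rho_1\approx0.225$. As $\ell\to\infty$, $\vartheta_\ell\to\pi/4$ and $\rho_\ell\to e^{-\pi/2}\approx0.208$.

We first check that a grid of modest size detects the lower bound. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

\begin{lemma}
\label{lem:sample}
Let $X,Y$ be real segments, each divided into cells of length $1/n$, and let $f$ be analytic with $\|f\|_\Omega\le1$. Let $A$ be the matrix of values of $f(x+y)$ at the cell midpoints. If $N\ge1$ is an integer and $n\ge CN^2$, then
\[
e_p(f)\le CN^2\big(\sigma_{p+1}(A)/n+e^{-cN}\big).
\]
\end{lemma}
\begin{proof}
By Markov's inequality, a polynomial $q$ of degree at most $N$ satisfies $|q|\ge\|q\|_X/2$ on a subinterval of length $cN^{-2}$. This subinterval contains at least $cnN^{-2}$ midpoints. So $\|q\|_X$ is at most $CNn^{-1/2}$ times the Euclidean norm of the samples of $q$. Evaluation at any point of $X$ is therefore an inner product of the samples with a vector of norm at most $CNn^{-1/2}$. The same holds on $Y$. Hence a polynomial of degree at most $N$ in each of $x,y$ is bounded on $X\times Y$ by $CN^2/n$ times the spectral norm of its sample matrix.

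By Bernstein's theorem, there is such a polynomial $K$ within $Ce^{-cN}$ of $f(x+y)$. Its sample matrix $A'$ satisfies $\|A-A'\|_2\le Cne^{-cN}$. The rows and columns of the rank-$p$ truncated SVD of $A'$ are combinations of those of $A'$. So this truncation is the sample matrix of a kernel $K'$ of rank at most $p$ and degree at most $N$ in each variable. The first paragraph gives $\|K-K'\|_{X\times Y}\le CN^2\sigma_{p+1}(A')/n$, and the claim follows.
\end{proof}

\begin{theorem}
\label{thm:toeplitz}
The following hold for each depth $\ell\ge1$, with constants depending only on $\ell$.
\begin{enumerate}
\item[(i)] For each $p\ge1$ there is a $p$-point proxy formula whose entrywise error is at most $Cp^C\rho_\ell^p\|F\|_\Omega$, for every bounded analytic $F$, every $n$ and every far-field block $A$ at depth $\ell$. In particular, $\sigma_{p+1}(A)\le Cp^C\rho_\ell^p\,n\|F\|_\Omega$.
\item[(ii)] For each $p\ge1$ there is a univalent $F$, real on $(0,1)$ and with $\|F\|_\Omega\le1$, such that for all $n\ge Cp^2$ the far-field block $A$ of the first interval satisfies
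\[
\sigma_{p+1}(A)\ge c\,p^{-13}\rho_\ell^p\,n\ge c\,p^{-13}\rho_\ell^p\,\|A\|_2 .
\]
\item[(iii)] There is a single univalent $F$, real on $(0,1)$, with $\|F\|_\Omega\le1$ and independent of $\ell$, with the following property. For each $0<\rho'<\rho_\ell$ there are infinitely many $p$ such that the same block satisfies $\sigma_{p+1}(A)\ge(\rho')^pn$ for all $n\ge Cp^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta=2^{-\ell}$. With $x=-(i-\frac12)/n$ and $y=(j-\frac12)/n$, the far-field block of the first interval is the midpoint sample of $F(x+y)$ on
\[
X=[-3\delta/4,-\delta/4],\qquad Y=[\delta,1].
\]
We are in the real case, and $X$ is a summand of $Y$ because $\delta/2\le1-\delta$. The set
\[
G=\Omega\ominus Y=\B(1/2-\delta,1/2)\cap\B(-1/2,1/2)
\]
is a lens. In the coordinate $\zeta=1+2z/\delta$, it is bounded by two circular arcs that join $\pm i/t_\ell$ and pass through $\pm1$, and $X$ becomes $[-1/2,1/2]$. The map $w=\arctan(t_\ell\zeta)$ takes the lens onto the strip $|\Re w|<\arctan t_\ell$. Then $\tan(\pi w/(4\arctan t_\ell))$ takes the strip onto $\D$, and the image of $X$ is $[-\tan(\vartheta_\ell/2),\tan(\vartheta_\ell/2)]$. An automorphism of $\D$ moves this segment to $[0,\sin\vartheta_\ell]$. The classical formula for the modulus of the Gr\"otzsch ring now gives $\rho(X,G)=\rho_\ell$.

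For any other interval at depth $\ell$, a shift of the indices puts the columns to its right in the same form $F(x+y)$, $y\in Y$. The columns to its left take this form after the reflection $\zeta\mapsto-\zeta$, which preserves $X$ and $G$. Every column thus samples a function that is analytic on $G$ and bounded by $\|F\|_\Omega$, and (i) follows from Proposition~\ref{prop:upper}.

For (ii), take $F$ from Corollary~\ref{cor:univalent}(i). Apply Lemma~\ref{lem:sample} with $N$ a constant multiple of $p$, so large that $CN^2e^{-cN}$ is less than half of the lower bound $c\,p^{-11}\rho_\ell^p$. The last inequality in (ii) holds because $\|A\|_2\le n$. For (iii), apply Corollary~\ref{cor:univalent}(ii) to the pairs $(X,Y)$ of all depths, and choose the multiple so that $CN^2e^{-cN}\le\rho_\ell^{2p}$.
\end{proof}

\section{Discussion and extensions}
\label{sec:ext}
Since $\log\rho_1/\log2^{-1/4}\approx8.6$, the number of proxy points that \cite{lx} requires per digit of accuracy at the top level can be divided asymptotically by about $8.6$, and by no more. Sharpening the analysis of the trapezoidal formula used there would not suffice. For the constant kernel and center $0$, that formula returns $1/(1-(x/\sqrt{Rr})^p)$, so its worst-case rate at $R/r=2$ is no better than $2^{-1/2}$. On the other hand, the usual test kernel is far from the worst case. For $F(z)=1/z$ and $\ell=1$, the two intervals have cross-ratio $15/7$, and the bound of \cite{bt} gives a rate of at most $\exp(-\pi^2/\log(240/7))<0.062$.

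It is suggested in \cite[Section~5]{lx} that the proxy point analysis be carried over to several complex variables. The optimality proved here does not carry over, even when $X=Y$.

\begin{example}
Let $d\ge2$, let $\Omega=\D^d$, and let $X=Y$ be the closed polydisk of radius $1/16$. A polynomial $f$ of total degree at most $N$ satisfies $\|f\|_\Omega\le16^N\|f\|_X$. By the theorem on widths of balls \cite[Chapter~II]{pinkus}, a subspace of $C(X)$ of dimension less than $\binom{N+d}d$ is at distance at least $16^{-N}$ from some such $f$ with $\|f\|_\Omega\le1$. Considering only the column $y=0$, we see that a basis in $x$ that is independent of $f$ needs at least $(1+o(1))(\log_{16}\varepsilon^{-1})^d/d!$ elements to reach accuracy $\varepsilon\to0$.

Now take any analytic $f$ with $\|f\|_\Omega\le1$, and truncate its Taylor series at total degree $2M+1$. By Cauchy's estimates, the error on $X+Y$ is $O(M^{d-1}64^{-M})$. Each monomial of the truncated kernel has degree at most $M$ in $x$ or in $y$, so its rank is at most $2\binom{M+d}d$. Thus rank $(2+o(1))(\log_{64}\varepsilon^{-1})^d/d!$ suffices for every $f$. This is asymptotically smaller by the factor $\frac12(\frac32)^d>1$.
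\end{example}

Two questions remain open in one variable. The first is the value of $\rho_*$ when neither set is a summand of the other; the proof of Theorem~\ref{thm:converse} shows that it can then pay to place proxy points on both sides. The second is the case of a nonconvex $\Omega$, where the reduction to exponentials in Lemma~\ref{lem:width} is not available. We have also made no attempt to optimize the powers of $p$ in \eqref{eq:main}.

\begin{thebibliography}{99}
\bibitem{bkw} B.~Beckermann, D.~Kressner, and H.~Wilber, \emph{Compression properties for large Toeplitz-like matrices}, arXiv:2502.09823, 2025.
\bibitem{bt} B.~Beckermann and A.~Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248.
\bibitem{fm} S.~D. Fisher and C.~A. Micchelli, \emph{The $n$-width of sets of analytic functions}, Duke Math. J., 47 (1980), pp.~789--801.
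\bibitem{gt} S.~A. Goreinov and E.~E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001), pp.~47--51.
\bibitem{hr} G.~Heinig and K.~Rost, \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}, Birkh\"auser, 1984.
\bibitem{lx} M.~Lepilov and J.~Xia, \emph{Accuracy analysis of the proxy point method with applications to some Toeplitz matrices}, arXiv:2605.24231, 2026.
\bibitem{pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.
\bibitem{ps} G.~P\'olya and G.~Szeg\H{o}, \emph{Isoperimetric Inequalities in Mathematical Physics}, Princeton University Press, 1951.
\bibitem{romanyuk} A.~S. Romanyuk, \emph{Kolmogorov widths and bilinear approximations of the classes of periodic functions of one and many variables}, Ukra\"{\i}n. Mat. Zh., 70 (2018), pp.~224--235.
\bibitem{st} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
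\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{webb} M.~Webb, \emph{Low-rank approximation of analytic kernels}, arXiv:2509.14017, 2025.
\bibitem{widom} H.~Widom, \emph{Rational approximation and $n$-dimensional diameter}, J. Approx. Theory, 5 (1972), pp.~343--361.
\bibitem{yxy} X.~Ye, J.~Xia, and L.~Ying, \emph{Analytical low-rank compression via proxy point selection}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1059--1085.
\end{thebibliography}

\end{document}
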